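\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AUC}{{\rm AUC}}

\begin{document}

\begin{center}
{\bf \Large Minimum Distance Estimation of ROC Curves: \\[1mm]
An Elementary Proof of Asymptotic Normality}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Parametric receiver operating characteristic (ROC) curves can be fitted by minimizing the $L_2$-distance to the empirical curve. Gneiting and Vogel derived the normal limit of this estimator from a strong approximation theorem and Millar's general theory of minimum distance estimation. We give a short proof that needs neither, and that uses no weak convergence in function spaces. A single identity for placement values yields both the rate of convergence of the empirical curve and the normal limit of its linear functionals, and completing a square finishes the argument. The proof covers every model that meets the conditions invoked in the original derivation, and we verify its hypotheses for the binormal and beta families. We also correct a normalizing factor and show that the regularity conditions cannot be omitted.
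\end{abstract}

\section{Introduction}

Whenever a real-valued marker is used to predict a binary event, be it a disease, a loan default, or rainfall, hits must be traded against false alarms. The receiver operating characteristic (ROC) curve records this trade-off. Let $F_0$ and $F_1$ be the cumulative distribution functions (CDFs) of the marker in negative and positive cases. In the {\em regular setting}\/ they have continuous, strictly positive densities in the interior of a common supporting interval, and the ROC curve
\[
R(p) = 1 - F_1(F_0^{-1}(1-p)), \qquad p \in (0,1),
\]
is itself a CDF on the unit interval, with density $R'$.

Gneiting and Vogel (2018) take this as a reason to fit parametric families of CDFs directly to the empirical ROC curve. Their main inferential result, Theorem 10, states that the minimum $L_2$-distance estimator is asymptotically normal and gives its covariance matrix.\footnote{Numbering and comments refer to the arXiv version of September 2018. A journal version appeared as Gneiting and Vogel (2022).} It extends work on the binormal model by Hsieh and Turnbull (1996); see also Davidov and Nov (2012). The proof combines the strong approximation of the empirical ROC process in Hsieh and Turnbull (1996) with the abstract theory of Millar (1984). This route is demanding, and it leaves a step open: the approximation is uniform only on compact subintervals of $(0,1)$, whereas the distance involves the whole interval and $R'$ is typically unbounded. Recently, Beare and Kaji (2026a) handled the whole interval in $L_1$, by means of Donsker's theorem, the Hadamard differentiability of inversion, and a new differentiability lemma for composition.

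Our proof avoids limit theorems for processes. Only two facts about the empirical curve are needed, namely a bound on its distance from $R$ and the normal limit of finitely many integrals. Both follow from one identity, in which no empirical quantile function appears. The only limit theorems we use are the classical central limit theorem and the Glivenko--Cantelli theorem.

The ingredients have precedents. Placement values are treated by Orban and Wolfe (1982) and Pepe and Cai (2004), and the reduction of a rank statistic to two independent averages goes back to Chernoff and Savage (1958). The interpolation in Lemma~\ref{le:T}(a) is the device by which Peyre (2018) and Ledoux (2017) bound Wasserstein distances by negative Sobolev norms, and our inequality \eqref{eq:dual} is a one-dimensional form of their bound. Beare and Kaji (2026b, Lemma 2.4) use a related exact decomposition for integrated quantiles. The final quadratic comparison is standard in M-estimation (van der Vaart 1998, proof of Theorem 5.23). Our contribution is to use the same averaging operator for the rate and for the linearization, which makes the whole proof short and self-contained.

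Two points in the original statement require repair. Its covariance matrix belongs to scaling by the square root of the number of negative cases, not of the total sample size. Moreover, the conditions of Millar that its proof invokes do not follow from the pointwise smoothness that it assumes, and without them the conclusion can fail. We make these conditions explicit and require no more than they do.

Section~\ref{sec:theory} proves the two facts about empirical ROC curves, and Section~\ref{sec:MDE} deduces the theorem. Section~\ref{sec:examples} treats the binormal and beta models, and Section~\ref{sec:discussion} comments on scope. The counterexamples, on which the proof does not depend, are in the Appendix.

\section{Basic properties of empirical ROC curves} \label{sec:theory}

We work in the regular setting and observe independent samples of sizes $n_0$ from $F_0$ and $n_1$ from $F_1$. As $n = n_0 + n_1 \to \infty$, we assume that $n_0 \to \infty$ and $n_0/n_1 \to \lambda \in [0,\infty)$. We write $\hat R_n$ for the empirical ROC curve and $\xi_n = \hat R_n - R$ for its error.

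Norms refer to Lebesgue measure on $[0,1]$, and $\langle f, g \rangle = \int_0^1 f(p) g(p) \dd p$. Throughout, $q$ and $r$ are fixed exponents with
\[
1 \leq r \leq 2 \leq q \leq \infty, \qquad 1/q + 1/r = 1.
\]
The cases of main interest are $q = r = 2$ and $q = \infty$, $r = 1$.

\subsection{An identity for placement values}

Apply the map $x \mapsto 1 - F_0(x)$ to all marker values. The negative cases become uniform variables $U_1, \ldots, U_{n_0}$, and the positive cases become variables $V_1, \ldots, V_{n_1}$ with CDF $R$. Let $G$ and $H$ be the respective empirical CDFs, and put $Z(t) = G(t) - t$. Almost surely there are no ties, and the $j$th positive case contributes a vertical step of height $1/n_1$ to the empirical ROC curve at the false alarm rate $G(V_j)$, its {\em placement value}. Thus, except at finitely many $p$,
\[
\hat R_n(p) = \frac{1}{n_1} \sum_{j=1}^{n_1} \one \{ G(V_j) \leq p \}.
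\]
Given $G$, the placement values are independent and identically distributed. We denote their conditional CDF by $\tilde R$.

For $f \in L_q$ let $\Psi(t) = \int_0^t f(p) \dd p$. By Fubini's theorem, any CDF $F$ on the unit interval satisfies
\begin{equation} \label{eq:parts}
\langle f, F \rangle = \Psi(1) - \int \Psi \dd F.
\end{equation}
We also need the average of $f$ between $t$ and $G(t)$,
\[
Tf(t) = \int_0^1 f(t + s Z(t)) \dd s.
\]

\begin{lemma} \label{le:T}
Let $f \in L_q$.
\begin{itemize}
\item[(a)] We have $\|Tf\|_q \leq 2 \|f\|_q$.
\item[(b)] If $q < \infty$, or if $f$ is continuous on $[0,1]$, then $\|Tf - f\|_q \to 0$ in probability.
\item[(c)] We have $\langle f, \tilde R - R \rangle = - \langle Tf, R'Z \rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s < 1$ the map $t \mapsto t + sZ(t) = (1-s)t + sG(t)$ is strictly increasing, takes values in $[0,1]$, and has slope $1-s$ between its finitely many jumps. Composition with it therefore multiplies $L_q$-norms by at most $(1-s)^{-1/q} \leq (1-s)^{-1/2}$. Integration over $s$ and Minkowski's inequality give (a).

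For continuous $f$, part (b) follows from uniform continuity, since $\|Z\|_\infty \to 0$ in probability. If $q < \infty$, continuous functions are dense in $L_q$, and (a) extends the conclusion to all $f$.

Finally, \eqref{eq:parts} gives
\[
\langle f, \tilde R - R \rangle = - \int_0^1 \left( \Psi(G(t)) - \Psi(t) \right) R'(t) \dd t,
\]
and $\Psi(G(t)) - \Psi(t) = Z(t) \, Tf(t)$ for almost all $t$. This is (c).
\end{proof}

\subsection{Rate of convergence and linear functionals}

Define $w(p) = R'(p) \sqrt{p(1-p)}$ and
\begin{equation} \label{eq:K}
K(s,t) = \lambda \left( \min \{ R(s), R(t) \} - R(s) R(t) \right) + R'(s) R'(t) \left( \min \{ s, t \} - st \right).
\end{equation}
Since $R'$ is a density, $w$ always belongs to $L_1$.

\begin{theorem} \label{thm:linear}
Suppose that $w \in L_r$. Then $\|\xi_n\|_r = O_P(n_0^{-1/2})$. If $f \in L_q$, with $f$ continuous on $[0,1]$ in the case $q = \infty$, then
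\[
\sqrt{n_0} \, \langle f, \xi_n \rangle \to \cN \! \left( 0, \int_0^1 \! \int_0^1 f(s) K(s,t) f(t) \dd s \dd t \right)
\]
in distribution.
\end{theorem}

\begin{proof}
As $\E Z(t)^2 = t(1-t)/n_0$ and $r \leq 2$, we have $\E \|R'Z\|_r^r \leq n_0^{-r/2} \|w\|_r^r$. Taking the supremum over $\|f\|_q \leq 1$ in Lemma~\ref{le:T}(c), and using part (a), we get
\begin{equation} \label{eq:dual}
\|\tilde R - R\|_r \leq 2 \|R'Z\|_r = O_P(n_0^{-1/2}).
\end{equation}
Given $G$, the count $n_1 \hat R_n(p)$ is binomial with success probability $\tilde R(p)$, so that $\E \|\hat R_n - \tilde R\|_2^2 \leq 1/(4n_1)$. The first claim follows.

For the second claim, write $\xi_n = (H - R) + (\hat R_n - H)$. By \eqref{eq:parts},
\[
\langle f, \hat R_n - H \rangle = \frac{1}{n_1} \sum_{j=1}^{n_1} \left( \Psi(V_j) - \Psi(G(V_j)) \right).
\]
Given $G$, this is an average of independent terms with mean $\langle f, \tilde R - R \rangle$. By the Cauchy--Schwarz inequality the square of each term is at most $\|f\|_2^2 \|Z\|_\infty$, whose expectation tends to zero. The average thus differs from its conditional mean by $o_P(n_1^{-1/2})$. By Lemma~\ref{le:T} and H\"older's inequality, that mean is within $\|Tf - f\|_q \|R'Z\|_r = o_P(n_0^{-1/2})$ of $-\langle f, R'Z \rangle$. Hence
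\begin{equation} \label{eq:linear}
\langle f, \xi_n \rangle = \langle f, H - R \rangle - \langle f, R'Z \rangle + o_P(n_0^{-1/2}).
\end{equation}
The two leading terms are independent. They are averages of $n_1$ and $n_0$ independent copies, respectively, of the centered variables
\[
\int_0^1 f(p) \left( \one \{ V_1 \leq p \} - R(p) \right) \dd p
\quad \textrm{and} \quad
\int_0^1 f(p) R'(p) \left( \one \{ U_1 \leq p \} - p \right) \dd p.
\]
Their variances are finite and can be computed by Fubini's theorem, because $\langle |f|, w \rangle \leq \|f\|_q \|w\|_r < \infty$. The covariances of the indicators are the two bracketed expressions in \eqref{eq:K}, and the central limit theorem completes the proof.
\end{proof}

\section{Minimum distance estimation} \label{sec:MDE}

Consider a family of regular ROC curves $R(\cdot\,;\theta)$, $\theta \in \Theta \subseteq \real^k$, such that $R = R(\cdot\,;\theta_0)$ for an interior point $\theta_0$. Let $g(p)$ be the column vector of the partial derivatives of $R(p;\theta)$ with respect to $\theta$ at $\theta_0$, and put
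\[
A = \int_0^1 \! \int_0^1 g(s) K(s,t) g(t)^\top \dd s \dd t, \qquad C = \int_0^1 g(s) g(s)^\top \dd s.
\]
A {\em minimum distance estimator}\/ is a statistic $\hat\theta_n$ that minimizes $\|\hat R_n - R(\cdot\,;\theta)\|_2$ over $\Theta$ with probability tending to one.\footnote{Uniqueness is not needed. Existence follows from (A1) below if $R(p;\theta)$ is continuous in $\theta$ near $\theta_0$. Indeed, the distance then attains its minimum on a small closed ball around $\theta_0$, and this minimum is global once $\|\xi_n\|_2$ is small.} We assume that the following conditions hold for some pair $(q,r)$.
\begin{itemize}
\item[(A1)] For every $\epsilon > 0$, $\inf_{|\theta - \theta_0| \geq \epsilon} \|R(\cdot\,;\theta) - R\|_2 > 0$.
\item[(A2)] The components of $g$ are in $L_q$, the matrix $C$ is nonsingular, and
\[
\|R(\cdot\,;\theta_0 + h) - R - h^\top g\|_q = o(|h|) \quad \textrm{as} \quad h \to 0.
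\]
\item[(A3)] The function $w$ is in $L_r$.
\end{itemize}
Condition (A3) is automatic if $q = \infty$. It is also automatic if $R$ is concave, for then $pR'(p) \leq 1$ and $w^2 \leq R'$.

\subsection{Asymptotic normality}

\begin{theorem} \label{thm:MDE}
Under (A1), (A2), and (A3), every minimum distance estimator satisfies
\begin{equation} \label{eq:limit}
\sqrt{n_0} \, (\hat\theta_n - \theta_0) \to \cN(0, C^{-1} A C^{-1})
\end{equation}
in distribution.
\end{theorem}

\begin{proof}
If $q = \infty$, the components of $g$ are uniform limits of continuous difference quotients, and so they extend continuously to $[0,1]$. Thus for every $q$ we can apply Theorem~\ref{thm:linear} to their linear combinations. It shows that $h^* = C^{-1} \langle g, \xi_n \rangle$ satisfies $\sqrt{n_0} \, h^* \to \cN(0, C^{-1} A C^{-1})$. Put $\hat h = \hat\theta_n - \theta_0$. It remains to prove that $d = \hat h - h^*$ is $o_P(n_0^{-1/2})$.

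Let $\Delta_h = R(\cdot\,;\theta_0 + h) - R$. With probability tending to one, $\hat h$ minimizes
\begin{equation} \label{eq:Q}
Q(h) = \|\xi_n - \Delta_h\|_2^2 - \|\xi_n\|_2^2 = \|\Delta_h\|_2^2 - 2 \langle \Delta_h, \xi_n \rangle.
\end{equation}
Comparison with $h = 0$ gives $\|\Delta_{\hat h}\|_2 \leq 2 \|\xi_n\|_2$. Since $|\xi_n| \leq 1$, we have $\|\xi_n\|_2^2 \leq \|\xi_n\|_r = o_P(1)$, and (A1) yields $\hat h = o_P(1)$. By (A2) and H\"older's inequality,
\[
Q(h) = h^\top C h - 2 h^\top C h^* + e(h), \qquad |e(h)| \leq \eta(h) \left( |h|^2 + \|\xi_n\|_r^2 \right),
\]
where $\eta$ is nonrandom and $\eta(h) \to \eta(0) = 0$ as $h \to 0$. With probability tending to one, $\theta_0 + h^* \in \Theta$ and hence $Q(\hat h) \leq Q(h^*)$. On completing the square, this becomes
\[
d^\top C d \leq e(h^*) - e(\hat h) \leq o_P(1) \left( |d|^2 + n_0^{-1} \right),
\]
where we used that $h^*$ and $\|\xi_n\|_r$ are $O_P(n_0^{-1/2})$. As $C$ is positive definite, $d = o_P(n_0^{-1/2})$.
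\end{proof}

By (A2) the area under the curve, $\AUC(\theta) = \langle 1, R(\cdot\,;\theta) \rangle$, is differentiable at $\theta_0$ with gradient $\gamma = \langle 1, g \rangle$. The delta method gives Corollary 11 of Gneiting and Vogel (2018), with the same change of scaling.

\begin{corollary}
Under the same conditions, $\sqrt{n_0} \, (\AUC(\hat\theta_n) - \AUC(\theta_0))$ converges in distribution to $\cN(0, \gamma^\top C^{-1} A C^{-1} \gamma)$.
\end{corollary}

\subsection{Relation to the original statement}

The matrices $A$ and $C$ and the kernel $K$ are those of Gneiting and Vogel (2018), who take $\lambda \in (0,1)$ and write $\sqrt{n}$ in place of $\sqrt{n_0}$. Under that scaling the limiting covariance is $(1 + 1/\lambda) \, C^{-1} A C^{-1}$. For an independent check, let $R(p) = p$. The empirical AUC then has the Mann--Whitney variance $(n+1)/(12 n_0 n_1)$, and it is $n_0$ times this variance that converges to $\iint K = (1+\lambda)/12$.

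The original proof applies Millar's theorem in $L_2$. To do so it invokes identifiability, which is (A1), and differentiability in norm with a nonsingular derivative, which is (A2) with $q = 2$. It also invokes the convergence in $L_2$ of the scaled process $\xi_n$ to a Gaussian process with covariance $K$. A Gaussian element of $L_2$ has a finite second moment, so this last condition implies
\[
\|w\|_2^2 \leq \int_0^1 K(p,p) \dd p < \infty,
\]
which is (A3) with $r = 2$.\footnote{The integral $\|w\|_2^2$ is the functional $J_2$ that Bobkov and Ledoux (2019) use to study empirical Wasserstein distances.} Thus the case $q = 2$ of Theorem~\ref{thm:MDE} covers every model that meets the conditions of the original proof, without our having to assume or prove convergence of the process. The case $q = \infty$ adds models with arbitrary $R'$. The Appendix shows that none of the three conditions can be dropped, even if $R(p;\theta)$ is infinitely differentiable on $(0,1) \times \Theta$.

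\section{Examples} \label{sec:examples}

We check the conditions, with $q = \infty$, for the two standard families. Only (A1) and (A2) need attention. For (A1) it suffices to show that $\|R(\cdot\,;\theta_j) - R\|_2 \to 0$ implies $\theta_j \to \theta_0$. Since the curves are monotone and $R$ is continuous, convergence in $L_2$ implies pointwise convergence on $(0,1)$. The expansion in (A2) follows from Taylor's theorem if the first and second derivatives in $\theta$ are bounded, uniformly in $p$ and in $\theta$ near $\theta_0$.

In the {\em binormal model}\/ $R(p;\theta) = \Phi(\mu + \sigma z)$, where $z = \Phi^{-1}(p)$, $\theta = (\mu,\sigma)$, and $\sigma > 0$. Pointwise convergence of the curves forces $\mu_j + \sigma_j z \to \mu_0 + \sigma_0 z$ for all $z$, which gives (A1). With $\varphi = \Phi'$, the first derivatives $\varphi(\mu + \sigma z)$ and $z \varphi(\mu + \sigma z)$ are linearly independent, so $C$ is nonsingular. They are bounded as required, and so are the second derivatives $z^i \varphi'(\mu + \sigma z)$, $i = 0, 1, 2$.

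In the {\em beta model}\/ $R(\cdot\,;\theta)$ has density $b_\theta(p) \propto p^{\alpha-1} (1-p)^{\beta-1}$, where $\theta = (\alpha,\beta) \in (0,\infty)^2$. Pointwise convergence of the CDFs implies convergence of the mean $m$ and the variance $v$, and (A1) follows from
\[
(\alpha,\beta) = \left( \frac{m(1-m)}{v} - 1 \right) (m, 1-m).
\]
Differentiation under the integral sign bounds the first and second derivatives of $R(p;\theta)$ in $\theta$ by locally bounded multiples of
\[
\int_0^1 \left( 1 + \log^2 t + \log^2(1-t) \right) b_\theta(t) \dd t,
\]
which is itself locally bounded in $\theta$. Finally, $h^\top g(p)$ has derivative $b_{\theta_0}(p) (h_1 \log p + h_2 \log(1-p) - c)$ in $p$, where $c$ does not depend on $p$. This vanishes identically only if $h = 0$, so $C$ is nonsingular.

Hence \eqref{eq:limit} holds in both models at every interior parameter value, whether or not the slope of the ROC curve is bounded.

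\section{Discussion} \label{sec:discussion}

The usual representation of an empirical ROC curve composes an empirical CDF with an empirical quantile function, and most of the effort goes into that composition. Viewing the curve as the CDF of the placement values, and integrating against a test function first, removes the inversion. The slope $R'$ is then evaluated only at nonrandom arguments, so it need be neither bounded nor smooth. The random displacement falls on the test function, where Lemma~\ref{le:T} controls it by a change of variables.

For $r = 1$, Theorem~\ref{thm:linear} can also be deduced from the functional limit theorem of Beare and Kaji (2026a). That theorem says more about the process, and it covers paired samples and the bootstrap, but it does not supply the $L_2$ bound needed when $q = 2$. Our argument gives neither a functional limit nor a rate for the normal approximation. Like the original theorem, it concerns independent samples, a correctly specified model, and an interior parameter value. In particular, it does not describe a concavity-constrained beta fit when the true parameter lies on the boundary of the constraint.

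\appendix

\section{Appendix: Counterexamples}

Any CDF $R$ on $[0,1]$ with a continuous, positive density on $(0,1)$ is a regular ROC curve, as we may take $F_0$ uniform and $F_1(x) = 1 - R(1-x)$. Each family below is of this type and is infinitely differentiable on $(0,1) \times \Theta$. In each, $\theta_0 = 0$ and $g(p) = p(1-p)$, so that $A$ and $C$ are finite and positive.

\subsection{Identifiability}

Let $R(p;\theta) = p + \frac{1}{2} \sin(2\theta) \, g(p)$ with $\Theta = \real$. Conditions (A2) and (A3) hold. The family is periodic in $\theta$, so a minimizer can always be chosen in $[\pi, 2\pi]$, and this estimator is inconsistent.

\subsection{Differentiability in norm}

Let $\psi \neq 0$ be smooth, with compact support in $(0,1)$ and $|\psi'| \leq 1/2$. For $|\theta| < 1/4$ put
\[
R(p;\theta) = p + \theta g(p) + |\theta|^{1/3} \, \psi \! \left( p \, |\theta|^{-1/3} \right),
\]
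where the last term is zero at $\theta = 0$. That term vanishes whenever $|\theta| \leq p^3$, so the family is smooth, and the slope in $p$ is at least $1/4$. On $[3/4,1]$ we have $\Delta_\theta = \theta g$, which gives (A1), and (A3) holds with $r = 2$. However,
\[
\|\Delta_\theta\|_2 \geq |\theta|^{1/2} \|\psi\|_2 - |\theta| \, \|g\|_2.
\]
As $\hat\theta_n$ is consistent and $\|\Delta_{\hat\theta_n}\|_2 \leq 2 \|\xi_n\|_2 = O_P(n_0^{-1/2})$, we obtain $\hat\theta_n = O_P(n_0^{-1})$, contrary to \eqref{eq:limit}.

\subsection{Integrability of the slope}

For $j \geq 1$ let $\psi_j$ be a smooth probability density supported in $I_j = [2^{-j}, 2^{-j} + 20^{-j}]$, and define the true curve by $R' = \frac{1}{2} + \sum_j 2^{-j-1} \psi_j$. Choose smooth functions $f_j$ with $0 \leq f_j \leq 4^j$ that equal $4^j$ on $I_j$ and vanish at distance $20^{-j}$ or more from $I_j$. Then $\|f_j\|_2^2 \leq 3 (4/5)^j \to 0$. On the other hand, $K \geq 0$ and $\min \{s,t\} - st \geq 2^{-j-2}$ on $I_j \times I_j$, whence
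\[
\int_0^1 \! \int_0^1 f_j(s) K(s,t) f_j(t) \dd s \dd t \geq \left( 4^j 2^{-j-1} \right)^2 2^{-j-2} = 2^{j-4} \to \infty.
\]
Theorem~\ref{thm:linear} with $r = 1$ applies to each $f_j$. We can therefore select sample sizes $N_j$, with $m_j$ negative cases, so large that $S_j = \sqrt{m_j} \, \langle f_j, \xi_{N_j} \rangle$ satisfies $|S_j| \to \infty$ in probability, while $m_{j+1} \geq 25 m_j$ and $\sqrt{m_j} \geq 32 \|f_j'\|_\infty$.

Let $\chi : \real \to [0,1]$ be smooth and even, with $\chi(3) = 1$ and $\chi(u) = 0$ unless $2 < |u| < 4$. For $|\theta| < 1/4$ put
\[
R(p;\theta) = R(p) + \theta g(p) + \theta \sum_{j \geq 1} \chi(\theta \sqrt{m_j}) f_j(p).
\]
The sum is locally finite in $p$, so the family is smooth. For each $\theta$ at most one summand is present, and the slope in $p$ is at least $\frac{1}{2} - \frac{1}{4} - \frac{1}{8} > 0$. Condition (A1) holds as in the previous example, and (A2) holds with $q = 2$ because $\|f_j\|_2 \to 0$.

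Now consider the criterion \eqref{eq:Q} at sample size $N_j$. For $u \in [1,2]$ no summand is present at $\theta = u/\sqrt{m_j}$, so
\[
m_j Q(u/\sqrt{m_j}) = u^2 C - 2u \sqrt{m_j} \, \langle g, \xi_{N_j} \rangle = O_P(1)
\]
uniformly in such $u$. In contrast, $m_j Q(\pm 3/\sqrt{m_j}) = \mp 6 S_j + O_P(1)$, and the smaller of these two values tends to $-\infty$ in probability. The probability that $\sqrt{m_j} \, \hat\theta_{N_j} \in [1,2]$ thus tends to zero, which again contradicts \eqref{eq:limit}.

\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \itemindent -7mm \leftmargin 7mm}

\item Beare, B.~K.~and Kaji, T.~(2026a). Convergence in distribution of the P-P process in $L^1[0,1]$. Preprint, arXiv:2601.18390.

\item Beare, B.~K.~and Kaji, T.~(2026b). The integrated quantile process under heavy tails. Preprint, arXiv:2612.17959.

\item Bobkov, S.~and Ledoux, M.~(2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. {\em Memoirs of the American Mathematical Society}, {\bf 261}, no.~1259.

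\item Chernoff, H.~and Savage, I.~R.~(1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\em Annals of Mathematical Statistics}, {\bf 29}, 972--994.

\item Davidov, O.~and Nov, Y.~(2012). Improving an estimator of Hsieh and Turnbull for the binormal ROC curve. {\em Journal of Statistical Planning and Inference}, {\bf 142}, 872--877.

\item Gneiting, T.~and Vogel, P.~(2018). Receiver operating characteristic (ROC) curves. Preprint, arXiv:1809.04808.

\item Gneiting, T.~and Vogel, P.~(2022). Receiver operating characteristic (ROC) curves: Equivalences, beta model, and minimum distance estimation. {\em Machine Learning}, doi:10.1007/s10994-021-06115-2.

\item Hsieh, F.~and Turnbull, B.~W.~(1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. {\em Annals of Statistics}, {\bf 24}, 25--40.

\item Ledoux, M.~(2017). On optimal matching of Gaussian samples. {\em Zapiski Nauchnykh Seminarov POMI}, {\bf 457}, 226--264.

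\item Millar, P.~W.~(1984). A general approach to the optimality of minimum distance estimators. {\em Transactions of the American Mathematical Society}, {\bf 286}, 377--418.

\item Orban, J.~and Wolfe, D.~A.~(1982). A class of distribution-free two-sample tests based on placements. {\em Journal of the American Statistical Association}, {\bf 77}, 666--672.

\item Pepe, M.~S.~and Cai, T.~(2004). The analysis of placement values for evaluating discriminatory measures. {\em Biometrics}, {\bf 60}, 528--535.

\item Peyre, R.~(2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. {\em ESAIM: Control, Optimisation and Calculus of Variations}, {\bf 24}, 1489--1501.

\item van der Vaart, A.~W.~(1998). {\em Asymptotic Statistics}. Cambridge University Press, Cambridge.

\end{list}

\end{document}
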